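\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bt}{\bm\theta}
\newcommand{\bw}{\bm\omega}
\newcommand{\bxi}{\bm\xi}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\tn}[1]{\left|#1\right|_{\wedge}}

\title{A Pathwise Proof of the Mean-Field Limit\\ of Stochastic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
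Stochastic mirror descent (SMD) takes its gradient steps in coordinates determined
by a convex potential. According to a theorem of Kargin, Salehi and Hassibi, when
SMD trains an average of many simple models, the distribution of the parameters
follows a nonlinear continuity equation. We give a short and complete proof. After
the parameters are represented by a function on the unit interval, ensembles of all
sizes obey the same recursion, and convergence follows from the strong law of large
numbers and one scalar inequality. No tightness argument, martingale, concentration
inequality or auxiliary particle system is needed. The convergence is almost sure
and uniform in time. The derivative bounds invoked in the original argument are
needed only in an averaged form, and an example shows that they cannot be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many predictors in machine learning are averages of a large number of similar units.
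The output of such an ensemble depends on its parameters only through their
empirical distribution, so training may be regarded as a motion of that
distribution. For stochastic gradient descent (SGD), this motion becomes
deterministic as the ensemble grows, and it is described by a partial differential
equation (PDE) \cite{MMN,SS,RV}; see also \cite{CB}.

Mirror descent \cite{NY} changes the geometry of the gradient step by means of a
potential function. Kargin, Salehi and Hassibi \cite[Theorem~1]{KSH} identified the
mean-field limit of its stochastic version: the velocity in the PDE is multiplied by
the inverse Hessian of the potential. In this paper we prove their theorem by
comparing a recursion with an ordinary differential equation (ODE), one sample path
at a time.

\subsection{Contributions and Prior Work}

Our proof has two ideas. The first is to describe the ensemble by a function on
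$[0,1]$ whose distribution is that of the mirrored parameters. The size $n$ then
affects only the starting point and the step size of a fixed recursion. The second
is to cut time into finitely many blocks, and to evaluate all gradients in a block
at the state of the \emph{limiting} dynamics at the start of that block. These
frozen gradients are i.i.d., so the strong law applies. Letting $n\to\infty$ before
the errors are accumulated leaves the scalar inequality~\eqref{eq:key}, which
finishes the proof. Existence and uniqueness for the PDE are proved as well.

Earlier proofs follow two routes. The outline in \cite{KSH} expands a test function
along the iterates and separates a drift, a martingale and a remainder. To complete
such an argument, one proves tightness in a Skorokhod space, identifies the limit
points and proves uniqueness, as is done for SGD in \cite{SS,DGMN}. The shortest
complete arguments we know of take the other route, the coupling method of
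\cite{MMN,MMM}. There one constructs the limiting dynamics and attaches an
independent copy of it to each unit. One then estimates the discretization error,
the martingale of gradient noise, and the fluctuation of the copies around their
law, before applying Gr\"onwall's inequality. We also construct the limiting
dynamics, but the copies and both fluctuation estimates disappear. As a result,
first moments replace the sub-Gaussian hypotheses of \cite{MMN,MMM}. Those works
obtain rates of convergence, which neither we nor \cite{KSH} do.

Both of our ideas have precedents. Deriving a mean-field limit from continuous
dependence on the initial data goes back to Dobrushin \cite{Dob} and Tanaka
\cite{Tan}; see \cite{CDFM}. Replacing a measure by a random variable is known as
Lions' lift \cite{CD}, and a related embedding is used for networks in \cite{NP}.
Two recent works are especially close. In \cite{CSS}, stochastic Euler schemes are
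shown to converge to an ODE for random variables, using the theory of dissipative
probability vector fields. There the law is taken over the noise as well, whereas
here all units share one sample and the measure is random. In \cite{OLY}, the lift
is applied to SGD on measures to obtain a Gaussian approximation. Freezing the state
on short blocks is the classical method of averaging \cite{BM,Art}, familiar in
stochastic approximation \cite{KC}, and our uniqueness argument is the standard
duality argument for continuity equations \cite[Section~8.1]{AGS}. Our contribution
is the short proof obtained by combining these devices, together with the example in
Section~\ref{sec:example}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The class
$\C_b^k$ consists of the $\C^k$ functions that are bounded together with their
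derivatives up to order $k$, and $\C_c^k$ of those with compact support. All
functions are Borel. We write $\PP(\R^d)$ for the probability measures on $\R^d$,
and $\langle\rho,f\rangle:=\int f\,d\rho$. Weak convergence in $\PP(\R^d)$ is
metrized \cite[Theorem~11.3.3]{Dud} by
\[
 \dbl(\rho,\rho'):=\sup\{\langle\rho-\rho',f\rangle:\ |f|\le1,\ f\text{ is $1$-Lipschitz}\}.
\]

\subsection{Classical Facts}

Besides calculus and basic integration theory, we use the following facts.
\begin{itemize}
\item[(F1)] \emph{Strong law.} Averages of i.i.d.\ integrable vectors in $\R^d$
converge almost surely to their mean. The empirical measures of an i.i.d.\ sequence
in $\R^d$ almost surely converge weakly to its law \cite[Theorem~11.4.1]{Dud}.
\item[(F2)] \emph{Skorokhod representation} \cite{Sko}. If $\rho_n\to\rho$ weakly in
$\PP(\R^d)$, there are maps $X_n,X:[0,1]\to\R^d$, with laws $\rho_n,\rho$ under
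Lebesgue measure, such that $X_n\to X$ almost everywhere.
\item[(F3)] \emph{Picard's theorem} \cite[Theorem~7.3]{Bre}. An autonomous ODE with
a globally Lipschitz field on a Banach space has a unique global solution from each
initial point.
\item[(F4)] \emph{Smoothness of flows} \cite[Chapter~V]{Har}. If a field on
$[0,T]\times\R^d$ and its spatial Jacobian are bounded and continuous, its flow maps
$\Phi_t$ are bijections of $\R^d$, and $(t,\bxi)\mapsto\Phi_t^{-1}(\bxi)$ is $\C^1$.
\end{itemize}

\subsection{Problem Setup}

The setting is that of \cite{KSH}. The samples $\z^k=(\x^k,y^k)\in\R^p\times\R$,
$k\ge1$, are i.i.d.\ with law $\mu$. A unit with parameter $\bt\in\R^d$ outputs
$\sigma(\x,\bt)$, and an ensemble with parameter distribution $\rho$ outputs
$\langle\rho,\sigma(\x,\cdot)\rangle$. For a loss $\ell(y,\hat y)$, put
\begin{equation}\label{eq:F}
 \bF(\bt,\rho,\z):=-\partial_2\ell\big(y,\langle\rho,\sigma(\x,\cdot)\rangle\big)\,
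 \nabla_{\bt}\sigma(\x,\bt),
 \qquad
 \bv(\bt,\rho):=\int\bF(\bt,\rho,\z)\,\mu(d\z).
\end{equation}

\subsubsection{Stochastic Mirror Descent Updates}

Fix a potential $\psi:\R^d\to\R$ and a constant $\tau>0$. With $n$ units and step
size $\eta:=\tau/n$, the updates are
\begin{equation}\label{eq:SMD}
 \nabla\psi(\bt_i^{k+1})=\nabla\psi(\bt_i^k)+\eta\,\bF(\bt_i^k,\hat\rho_n^k,\z^{k+1}),
 \qquad
 \hat\rho_n^k:=\frac1n\sum_{i=1}^n\delta_{\bt_i^k}.
\end{equation}
We build the systems of all sizes from one sequence of samples and one sequence
$\bt_1^0,\bt_2^0,\dots$ of initial parameters. This leaves the law of each system
unchanged and gives a meaning to almost sure convergence.

\section{Main Result}\label{sec:result}

We first give the hypotheses, then the time scale and the PDE, and finally the
theorem. The following conditions are those listed in \cite{KSH}.

\begin{assump}\label{as:1}
\mbox{}
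\begin{itemize}
\item[(i)] $M:=\sup|\sigma|<\infty$, and $\sigma(\x,\cdot)\in\C_b^2(\R^d)$ for each $\x$.
\item[(ii)] For each $y$, the function $\ell(y,\cdot)$ is convex and $\C^2$.
\item[(iii)] $\psi$ is $\C^2$, and $\bH:=\nabla^2\psi\succeq\lambda\mathbf I_d$ for some $\lambda>0$.
\item[(iv)] The $\bt_i^0$ are i.i.d., and their law $\rho^0$ has a finite fourth moment.
\item[(v)] $\mu$ has a finite fourth moment.
\end{itemize}
\end{assump}

This list does not say how the derivatives of $\sigma$ and $\ell$ depend on the
sample. The argument in \cite[Section~6]{KSH} takes their second derivatives to be
bounded. Some such convention has to be part of the statement, which is otherwise
false (Section~\ref{sec:example}). We need the bounds only on average. Let
\[
 A(y):=\max_{|\hat y|\le M}\big(|\partial_2\ell(y,\hat y)|+|\partial_2^2\ell(y,\hat y)|\big),
 \qquad
 B_j(\x):=\sup_{\bt}\|\nabla_{\bt}^j\sigma(\x,\bt)\|\quad(j=1,2).
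\]

\begin{assump}[Derivative bounds]\label{as:2}
$\E_\mu\big[A(y)\,\big(B_1(\x)+B_1(\x)^2+B_2(\x)\big)\big]<\infty$.
\end{assump}

Section~\ref{ssec:cases} checks this condition under the convention of \cite{KSH},
and also for the model simulated there, whose derivatives are unbounded in $\x$.

\subsection{Continuous Time Viewpoint}

Fix a ratio $\delta>0$, run $K=\lfloor\delta n\rfloor$ updates, and set
$T:=\delta\tau$. Assigning the duration $\eta$ to each update gives the path
\[
 \bar\rho_n(t):=\hat\rho_n^{\lfloor t/\eta\rfloor},\qquad t\in[0,T],
\]
a random element of the Skorokhod space $\mathcal D([0,T];\PP(\R^d))$.

\subsection{A Partial Differential Equation}

The limiting equation is
\begin{equation}\label{eq:PDE}
 \partial_t\rho_t=-\nabla_{\bt}\cdot\big(\rho_t\,\bH(\bt)^{-1}\bv(\bt,\rho_t)\big),
 \qquad \rho_0=\rho^0 .
\end{equation}
By a solution we mean a weakly continuous curve in $\PP(\R^d)$ such that
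\begin{equation}\label{eq:weak}
 \langle\rho_t,f\rangle=\langle\rho^0,f\rangle
 +\int_0^t\big\langle\rho_r,\nabla f^T\bH^{-1}\bv(\cdot,\rho_r)\big\rangle\,dr
 \qquad\text{for all }f\in\C_b^2(\R^d),\ t\in[0,T].
\end{equation}
By Assumption~\ref{as:2} and dominated convergence, $\bH^{-1}\bv$ is bounded and
jointly continuous in $(\bt,\rho)$. Hence \eqref{eq:weak} is equivalent to its
differentiated form, which is the definition used in \cite{KSH}.

\subsubsection{Examples: Bounded derivatives and generalized linear units}\label{ssec:cases}

Suppose that $\nabla^2_{\bt}\sigma$ and $\partial_2^2\ell$ are bounded, and that
constant predictions have integrable loss. Taylor's formula gives
$B_1\le2M+B_2/2$, and convexity gives
\[
 \ell(y,0)-\ell(y,-1)\le\partial_2\ell(y,0)\le\ell(y,1)-\ell(y,0).
\]
Thus $B_1,B_2$ are bounded and $A$ is integrable, so Assumption~\ref{as:2} holds.

Suppose instead that $\sigma(\x,\bt)=\sigma^\star(\x^T\bt)$ with
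$\sigma^\star\in\C_b^2(\R)$, for instance $\sigma^\star=\operatorname{erf}$, and
that $\ell$ is the squared or the logistic loss. Then
$A\,(B_1+B_1^2+B_2)\le C(1+y^2)(1+\|\x\|^2)$, so Assumption~\ref{as:2} follows
from~(v).

\subsection{Converging Distribution}

\begin{theorem}[Mean-field limit of SMD]\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, equation~\eqref{eq:PDE} has exactly one
solution $\rho^\star$, and almost surely
\begin{equation}\label{eq:main}
 \lim_{n\to\infty}\ \sup_{t\in[0,T]}\dbl\big(\bar\rho_n(t),\rho_t^\star\big)=0 .
\end{equation}
In particular, $\bar\rho_n$ converges weakly to $\rho^\star$ in
$\mathcal D([0,T];\PP(\R^d))$.
\end{theorem}

\begin{remark}
The last sentence is the conclusion of \cite[Theorem~1]{KSH}. (The initial condition
printed there as $\hat\rho^0$ is $\rho^0$, as the text preceding that theorem
states.) It follows from \eqref{eq:main} because uniform convergence implies
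Skorokhod convergence, and almost sure convergence implies convergence in law. For
$f\in\C_b^2$, \eqref{eq:main} also gives
$\langle\bar\rho_n(t),f\rangle\to\langle\rho_t^\star,f\rangle$ uniformly in $t$,
which contains \cite[Remark~2]{KSH}.
\end{remark}

Section~\ref{sec:lagr} proves existence and uniqueness, and Section~\ref{sec:proof}
proves \eqref{eq:main}.

\section{Lagrangian Formulation}\label{sec:lagr}

In this section we place the algorithm and the PDE in one space. By (iii),
$\nabla\psi$ is a $\C^1$ diffeomorphism of $\R^d$. Its inverse $\bq$ has Jacobian
$\bH(\bq(\cdot))^{-1}$ and is $\lambda^{-1}$-Lipschitz.

Call a map $\bw:[0,1]\to\R^d$ a \emph{profile}. We think of $\bw(\alpha)$ as the
mirrored parameter of the unit with label $\alpha$. Let $P(\bw)$ be the law of
$\bq\circ\bw$ under Lebesgue measure, and define the profiles
\[
 \bG(\bw,\z):=\bF\big(\bq\circ\bw,P(\bw),\z\big),
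 \qquad
 \bu(\bw):=\bv\big(\bq\circ\bw,P(\bw)\big)=\int\bG(\bw,\z)\,\mu(d\z).
\]
Take any profile $\bw_n^0$ with $P(\bw_n^0)=\hat\rho_n^0$, and set
\begin{equation}\label{eq:rec}
 \bw_n^{k+1}=\bw_n^k+\eta\,\bG(\bw_n^k,\z^{k+1}).
\end{equation}
Then $P(\bw_n^k)=\hat\rho_n^k$ for every $k$. Indeed, if this holds at step $k$,
both measures at step $k+1$ are the image of $\hat\rho_n^k$ under
$\bt\mapsto\bq\big(\nabla\psi(\bt)+\eta\bF(\bt,\hat\rho_n^k,\z^{k+1})\big)$.

Since $\nabla\psi$ may grow arbitrarily fast, profiles need not be integrable. We
therefore measure them by
\[
 \tn{\bw}:=\int_0^1\min\{\|\bw(\alpha)\|,1\}\,d\alpha .
\]
This quantity satisfies the triangle inequality, and
$\tn{\bw}\le\|\bw\|_{L^1}\le\|\bw\|_\infty:=\sup_\alpha\|\bw(\alpha)\|$. If a
function $g$ on $\R^d$ is bounded by $a$ and is $b$-Lipschitz, then
\begin{equation}\label{eq:trunc}
 \|g(\bq(\bxi))-g(\bq(\bxi'))\|\le(2a+b/\lambda)\min\{\|\bxi-\bxi'\|,1\}.
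\end{equation}
In particular,
\begin{equation}\label{eq:BL}
 \dbl\big(P(\bw),P(\bw')\big)\le(2+1/\lambda)\tn{\bw-\bw'}.
\end{equation}

\begin{lemma}\label{lem:lip}
There is a function $L\ge0$ with $\Lambda:=\int L\,d\mu<\infty$ such that, for all
$\bw,\bw',\z$,
\begin{align*}
 \|\bG(\bw,\z)\|_\infty&\le L(\z),\\
 \|\bG(\bw,\z)-\bG(\bw',\z)\|_\infty&\le L(\z)\,\|\bw-\bw'\|_\infty,\\
 \|\bG(\bw,\z)-\bG(\bw',\z)\|_{L^1}&\le L(\z)\tn{\bw-\bw'}.
\end{align*}
The same bounds hold for $\bu$, with $\Lambda$ in place of $L(\z)$.
\end{lemma}

\begin{proof}
Let $L_1:=A\,(2B_1+B_2/\lambda)$, $L_2:=AB_1(2M+B_1/\lambda)$ and $L:=L_1+L_2$. Then
$L$ is integrable by Assumption~\ref{as:2}, and $\|\bF\|\le AB_1\le L$. Change the
two factors of $\bF$ in \eqref{eq:F} one at a time, applying \eqref{eq:trunc} to
$\nabla_{\bt}\sigma(\x,\cdot)$ and to $\sigma(\x,\cdot)$. This gives
\[
 \|\bG(\bw,\z)(\alpha)-\bG(\bw',\z)(\alpha)\|
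 \le L_1(\z)\min\{\|\bw(\alpha)-\bw'(\alpha)\|,1\}+L_2(\z)\tn{\bw-\bw'}.
\]
Take the supremum, or the integral, over $\alpha$. Integrating over $\z$ gives the
bounds for $\bu$.
\end{proof}

Now let $\bw^0$ be any profile with $P(\bw^0)=\rho^0$. By Lemma~\ref{lem:lip}, the
field $\bu(\bw^0+\cdot)$ is Lipschitz on the Banach space of bounded profiles. By
(F3), there is a unique curve of profiles satisfying
\begin{equation}\label{eq:ODE}
 \bw_t=\bw^0+\int_0^t\bu(\bw_r)\,dr,\qquad t\in[0,T].
\end{equation}

\begin{lemma}\label{lem:pde}
The curve $\rho_t^\star:=P(\bw_t)$ is the unique solution of \eqref{eq:PDE}. In
particular, it does not depend on the choice of $\bw^0$.
\end{lemma}

\begin{proof}
For each $\alpha$, the point $\bq(\bw_t(\alpha))$ moves with the bounded velocity
$\bH^{-1}\bv(\cdot,\rho_t^\star)$. Applying the chain rule to
$f(\bq(\bw_t(\alpha)))$ and integrating over $\alpha$ gives \eqref{eq:weak}.

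Conversely, let $(\rho_t)$ be any solution. By mollification, \eqref{eq:weak} also
holds for $f\in\C_c^1$. The field $(t,\bxi)\mapsto\bv(\bq(\bxi),\rho_t)$ and its
spatial Jacobian are bounded and continuous, by dominated convergence with the bounds
$AB_1$ and $AB_2/\lambda$. Let $\Phi_t$ be its flow. For $f\in\C_c^1$, put
$\varphi_t:=f\circ\Phi_t^{-1}\circ\nabla\psi$. This function is $\C^1$ in $(t,\bt)$
by (F4), and it has compact support in $[0,T]\times\R^d$ because $\Phi_t$ moves
points by at most $\Lambda T$. It is constant along each curve
$t\mapsto\bq(\Phi_t(\bxi))$, so
\[
 \partial_t\varphi_t+\nabla\varphi_t^T\bH^{-1}\bv(\cdot,\rho_t)=0 .
\]
Write the increment of $\langle\rho_t,\varphi_t\rangle$ as
$\langle\rho_{t+\epsilon},\varphi_{t+\epsilon}-\varphi_t\rangle
+\langle\rho_{t+\epsilon}-\rho_t,\varphi_t\rangle$, divide by $\epsilon$, and apply
\eqref{eq:weak} to the second term. Letting $\epsilon\to0$ gives
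$\frac{d}{dt}\langle\rho_t,\varphi_t\rangle=0$. Since $f$ is arbitrary, the image of
$\rho_t$ under $\Phi_t^{-1}\circ\nabla\psi$ is constant in time, which means that
$\rho_t=P(\Phi_t\circ\bw^0)$. By the definition of $\Phi_t$, the curve
$\Phi_t\circ\bw^0$ then solves \eqref{eq:ODE}. It therefore equals $\bw_t$, and
$\rho_t=\rho_t^\star$.
\end{proof}

\section{An Example Without Derivative Bounds}\label{sec:example}

This section is not needed for the proof. It shows that convergence can fail if the
derivatives are bounded only for each sample separately, even when the PDE has a
smooth field and a unique solution.

Take $d=p=1$, $\psi(\theta)=\theta^2/2$, $\ell(y,\hat y)=-\hat y$, $\tau=1$ and
$K=n$, and start every unit at $0$. Let $y=0$, and let $x$ take each of the values
$\pm m$ with probability $2^{-m-1}$, for $m=1,2,\dots$ Choose
$\sigma_0\in\C_c^\infty(\R)$ with $\sigma_0(\theta)=\theta$ on $[-2,2]$, and
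$\zeta\in\C_c^\infty((-\frac12,\frac12))$ with $\zeta'(0)=1$. Define
\[
 \sigma(\pm m,\theta):=\sigma_0(\theta)\pm\zeta_m(\theta),
 \qquad
 \zeta_m(\theta):=\sum_{4^m<j<2\cdot4^m}\zeta(8^m\theta-j),
\]
and $\sigma(x,\cdot):=\sigma_0$ for all other $x$. Assumption~\ref{as:1} holds. The
functions $\zeta_m$ are supported in the disjoint intervals $(2^{-m},2^{1-m})$, so
the integral defining $\bv$ converges absolutely and equals $\sigma_0'$. The PDE is
thus that of the model $\sigma_0$. By Lemma~\ref{lem:pde} for that model, its only
solution on $[0,1]$ is the point mass at $t$.

Let $n=8^m$. All units share one position $\theta^k$, and $\theta^k=k/n$ until the
first step whose increment differs from $1/n$. Call that step exceptional. For
$k<2\cdot4^m$, we have $\zeta_l'(k/n)=0$ if $l<m$, and
$\zeta_l'(k/n)\in\{0,8^l\}$ if $l\ge m$. An exceptional step in this range therefore
has length at least $1-1/n$. Such a step occurs whenever $|x^{k+1}|=m$ for some $k$
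with $4^m<k<2\cdot4^m$, and this event has probability
\[
 1-(1-2^{-m})^{4^m-1}\longrightarrow1 .
\]
So, with probability tending to one, $\bar\rho_n$ jumps between point masses at
distance at least $7/8$. Skorokhod convergence to a continuous path is uniform.
Hence $\bar\rho_n$ does not converge weakly to the solution of the PDE.

\section{Proof of the Convergence}\label{sec:proof}

\paragraph{Three laws of large numbers.}
Almost surely, $\hat\rho_n^0\to\rho^0$ weakly and, as $N\to\infty$,
\begin{equation}\label{eq:LLN}
 \frac1N\sum_{k=1}^NL(\z^k)\to\Lambda,
 \qquad
 \frac1N\sum_{k=1}^N\bF(\cdot,\rho_s^\star,\z^k)\to\bv(\cdot,\rho_s^\star)
 \quad\text{in }L^1(\rho_s^\star)
\end{equation}
for every $s\in[0,T]$ with $s/T$ rational. The first two statements are (F1). For
the third, fix one of these countably many $s$. For each $\bt$, the convergence at
$\bt$ holds almost surely by (F1). By Fubini's theorem, almost surely it holds for
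$\rho_s^\star$-almost every $\bt$. The averages are bounded by
$\sup_N\frac1N\sum_{k\le N}L(\z^k)<\infty$, so they converge in
$L^1(\rho_s^\star)$.

Fix an outcome with these properties. The rest of the proof is deterministic. Apply
(F2) to $\hat\rho_n^0\to\rho^0$, and put $\bw_n^0:=\nabla\psi\circ X_n$ and
$\bw^0:=\nabla\psi\circ X$. Run \eqref{eq:rec} and \eqref{eq:ODE} from these
profiles, and define
\[
 \bar\bw_n(t):=\bw_n^{\lfloor t/\eta\rfloor},\qquad
 e_n(t):=\tn{\bar\bw_n(t)-\bw_t},\qquad
 e(t):=\limsup_{n\to\infty}e_n(t).
\]
By bounded convergence, $e(0)=0$. Since $P(\bar\bw_n(t))=\bar\rho_n(t)$ and
$P(\bw_t)=\rho_t^\star$, it suffices by \eqref{eq:BL} to prove that
$\sup_te_n(t)\to0$.

\paragraph{One block.}
Cut $[0,T]$ into $m$ blocks of length $\Delta=T/m$, and let $[s,t]$ be one of them.
All sums below run over $\lfloor s/\eta\rfloor\le k<\lfloor t/\eta\rfloor$. Taking
differences of partial sums in \eqref{eq:LLN}, and using $P(\bw_s)=\rho_s^\star$, we
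obtain, as $n\to\infty$,
\begin{equation}\label{eq:block}
 S_n:=\eta\sum_kL(\z^{k+1})\to\Lambda\Delta,
 \qquad
 \Big\|\eta\sum_k\bG(\bw_s,\z^{k+1})-\Delta\,\bu(\bw_s)\Big\|_{L^1}\to0 .
\end{equation}
By Lemma~\ref{lem:lip}, during the block the recursion moves by at most $S_n$ and
the ODE by at most $\Lambda\Delta$. Hence, for $k$ in the above range,
\begin{equation}\label{eq:move}
 \tn{\bw_n^k-\bw_s}\le e_n(s)+S_n,
 \qquad\text{and}\qquad
 \sup_{r\in[s,t]}e_n(r)\le e_n(s)+S_n+\Lambda\Delta .
\end{equation}
Now subtract \eqref{eq:ODE} from \eqref{eq:rec}, freezing the state at $\bw_s$:
\begin{align*}
 \bar\bw_n(t)-\bw_t
 ={}&\big(\bar\bw_n(s)-\bw_s\big)
 +\eta\sum_k\big(\bG(\bw_n^k,\z^{k+1})-\bG(\bw_s,\z^{k+1})\big)\\
 &+\Big(\eta\sum_k\bG(\bw_s,\z^{k+1})-\Delta\,\bu(\bw_s)\Big)
 +\int_s^t\big(\bu(\bw_s)-\bu(\bw_r)\big)\,dr .
\end{align*}
We bound the last three terms in $L^1$, using Lemma~\ref{lem:lip}, \eqref{eq:block}
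and \eqref{eq:move}. Term by term,
\[
 e_n(t)\le e_n(s)+S_n\big(e_n(s)+S_n\big)+o(1)+\Lambda^2\Delta^2 .
\]
Letting $n\to\infty$ gives $e(t)\le(1+\Lambda\Delta)e(s)+2\Lambda^2\Delta^2$, that is,
\begin{equation}\label{eq:key}
 e(t)+2\Lambda\Delta\le(1+\Lambda\Delta)\big(e(s)+2\Lambda\Delta\big).
\end{equation}

\paragraph{All blocks.}
Since $e(0)=0$, iterating \eqref{eq:key} shows that
$e(s)+2\Lambda\Delta\le2\Lambda\Delta\,(1+\Lambda\Delta)^m
\le2\Lambda\Delta\exp(\Lambda T)$ at the start $s$ of each of the $m$ blocks. The
second bound in \eqref{eq:move} then yields
\[
 \limsup_{n\to\infty}\ \sup_{r\in[0,T]}e_n(r)\le\frac{2\Lambda T\exp(\Lambda T)}{m}.
\]
As $m$ is arbitrary, the left side is zero. This proves \eqref{eq:main}, and
together with Lemma~\ref{lem:pde} it proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}\label{sec:conc}

We obtained the mean-field limit of SMD by averaging a single recursion on profiles.
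The proof uses neither the convexity of the loss nor the fourth moments, except as a
means of checking Assumption~\ref{as:2}. Independence of the samples enters only
through \eqref{eq:LLN}, so by Birkhoff's ergodic theorem the result also holds for
stationary ergodic data. A natural next question is whether an equally short argument
covers unbounded units, such as networks with trainable output weights, which
condition~(i) excludes.

\end{document}
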